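# Convergence in direction of the composite Gauss–Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** On tame problems, the composite Gauss–Newton method with backtracking is known either to converge to a critical point or to escape to infinity. We prove that escaping iterates converge in direction, in every o-minimal structure, under a subquadratic growth condition. The condition is automatic for unconstrained problems with a coercive outer function, whatever the inner map. This covers all tame nonlinear least squares problems. The exponent is optimal: at quadratic growth, the iterates of a semi-algebraic problem can follow a logarithmic spiral. One extra test in the backtracking loop removes this obstruction for every tame problem that is bounded below.

## 1. Introduction

The composite Gauss–Newton method, or prox-linear method, minimizes $g\circ F$ by linearizing the smooth map $F$ and keeping the convex function $g$ intact. Its classical theory is developed in [4, 5, 19]. For tame data, Pauwels [21], building on the value function of [3], proved an alternative: either the iterates converge to a critical point with finite length, or their norm tends to infinity. Later work treats rates under error bounds [11], Bregman models [20], and Kurdyka–Łojasiewicz (KL) assumptions on the objective alone [24]. These refinements concern bounded sequences. Yet escape to infinity is common when the infimum is not attained, as for $\|(x_1x_2-1,\,x_1)\|^2$.

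For gradient flows, the behaviour at infinity is now understood. Thom's conjecture on limits of secants was proved in [17], and its analogue at infinity for semi-algebraic functions in [13]. Do, Jentzen and Kuckuck [8] recently showed that gradient curves of definable $C^1$ functions have finite spherical length, in any o-minimal structure. Directional convergence has also been studied for classes of neural networks [6, 14], and for gradient descent near nondegenerate minimizers [1]. We know of no such result for the Gauss–Newton method, even for least squares.

We complete the alternative of [21] by showing that escaping iterates have a limiting direction. Two features separate this problem from that of [8]. First, a Gauss–Newton step is not a subgradient step for the objective, and the curvature of $g$ can make the iterates rotate forever. Second, backtracking allows persistent zigzags, so the spherical length may be infinite even when the direction converges.

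The main new estimate, Lemma 4.1, compares Gauss–Newton steps with normals to the level sets of the objective. Its principal case needs no bound on the Jacobian. The proof also adapts several known ideas:

- Glaeser's inequality [12] underlies Lemma 3.3.
- Lengths are estimated along curves of least slope, as in [2, 16]. Uniform length bounds for the gradient method appear in [15].
- Our rescaling plays the role of the characteristic exponent of [17].
- Lemma 3.5 truncates a transformed energy, a device also used in [8].
- Following iterates along strata comes from [7, 18], which treat polynomially bounded structures. Here the strata depend on the scale, which lifts that restriction.

Section 2 states the result and Section 3 collects the tools. Section 4 studies individual steps, Section 5 proves the theorem, and Section 6 shows that it is sharp.

## 2. Problem setting and main result

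The problem is
$$\min_{x\in D}\ f(x):=g(F(x)),\tag{1}$$
under the standing assumption of [21].

**Assumption 1.** The map $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is $C^2$, the function $g:\mathbb R^m\to\mathbb R$ is convex, and the set $D$ is closed and convex. All three are definable in one o-minimal expansion of the real field.

For $x\in D$ and $\mu>0$, put
$$h(x,y)=g\big(F(x)+\nabla F(x)(y-x)\big),\qquad p_\mu(x)=\operatorname*{argmin}_{y\in D}\ h(x,y)+\tfrac\mu2\|y-x\|^2 .$$
The point $y=p_\mu(x)$ is characterized by the existence of multipliers $(v,u)$ such that
$$v\in\partial g\big(F(x)+\nabla F(x)(y-x)\big),\qquad u\in N_D(y),\qquad \mu(x-y)=\nabla F(x)^Tv+u.\tag{2}$$
Write $|a|_+=\max\{1,\|a\|\}$ and
$$\mathcal E(x,v,u)=\sum_{i=1}^m|v_i|_+\,|f_i(x)|_+\;+\;|u|_+\,|x|_+ .$$

> **Composite Gauss–Newton.** Fix $x_0\in D$, $\mu_0>0$ and $\tau>1$. Given $x_k$, try $\mu=\mu_0,\tau\mu_0,\tau^2\mu_0,\dots$ until $y=p_\mu(x_k)$ satisfies
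> $$f(y)\le h(x_k,y)+\tfrac\mu2\|y-x_k\|^2.\tag{3}$$
> Set $x_{k+1}=y$. Denote by $\mu_k,v_k,u_k$ the accepted parameter and a choice of multipliers.

This is the algorithm of [21]. Throughout, $\mu_0$ denotes the first trial value. We also consider a *safeguarded variant*, in which a trial must in addition satisfy, for a fixed $K_0>0$,
$$\mathcal E(x_k,v,u)\le K_0\big(\mu|x_k|_+^2\big)^{3/4}.\tag{4}$$
All statements apply to both versions.

**Lemma 2.1.** *Let $S\subset D$ be bounded. For $x\in S$, $\mu\ge\mu_0$ and $y=p_\mu(x)$, the quantities $\mu\|y-x\|$, $f(x)-h(x,y)$, $v$ and $u$ are bounded. Both tests hold once $\mu$ exceeds a constant depending on $S$. In particular every loop stops, and*
$$f(x_k)-f(x_{k+1})\ge\tfrac12\big(f(x_k)-h(x_k,x_{k+1})\big)\ge\tfrac{\mu_k}2\|x_{k+1}-x_k\|^2.\tag{5}$$

The next assumption is used only for escaping sequences.

**Assumption 2.** There are $\eta\in(0,\frac12]$ and $K>0$ such that $|f(x_k)|\le K|x_k|_+^{2-2\eta}$ for all $k$, and one of the following holds.

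- **(A)** $\mathcal E(x_k,v_k,u_k)\le K(\mu_k|x_k|_+^2)^{1-\eta}$ for all $k$.
- **(B)** $g$ and $D$ are polyhedral, and $\|\nabla F\|$ is bounded by a polynomial.

**Theorem 2.2.** *Let Assumption 1 hold. For each $R>0$, the sum of $\|x_{k+1}-x_k\|$ over all $k$ with $\|x_k\|\le R$ is bounded by a constant independent of $x_0$. Moreover, exactly one of the following occurs.*

1. *The sequence $x_k$ has finite length and converges to a critical point of (1), and $\mu_k$ is bounded.*
2. *$\|x_k\|\to\infty$. In this case, under Assumption 2,*
$$\frac{x_k}{\|x_k\|}\ \text{ converges,}\qquad\text{and}\qquad \sum_{i\le k}\|x_{i+1}-x_i\|=O(\|x_k\|).$$

Assumption 2 can often be read off the data.

**Corollary 2.3.** *Under Assumption 1, every run either converges to a critical point or escapes with a limiting direction in each of the following cases, where $1\le b<2$.*

- *(a) $D=\mathbb R^n$ and $g$ has bounded sublevel sets.*
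- *(b) $D=\mathbb R^n$, $g$ is Lipschitz, and $\|F(x)\|=O(|x|_+^b)$.*
- *(c) $g$ is Lipschitz or has bounded sublevel sets, and $\|\nabla F(x)\|=O(|x|_+^{b-1})$.*
- *(d) $g$ and $D$ are polyhedral, $\nabla F$ has polynomial growth, and $\inf_Df>-\infty$.*
- *(e) The safeguarded variant is used, and $\inf_Df>-\infty$.*

**Remark 1.** Case (a) places no growth condition on $F$ or its derivatives. It contains every norm $g$, and the Levenberg–Marquardt method obtained with $g=\frac12\|\cdot\|^2$. In all five cases the iterates converge in the cosmic closure of $\mathbb R^n$ [22, Chapter 3].

**Remark 2.** One cannot take $\eta=0$ in (A), even when $f$ is bounded. Nor can convergence of the directions be strengthened to finite length. Both facts are proved in Section 6.

## 3. Notations and preliminary results

### 3.1. Notations

A point $x\in D$ is *critical* if $0\in\nabla F(x)^T\partial g(F(x))+N_D(x)$. Every o-minimal expansion of the real field has an o-minimal expansion in which $\exp$ is definable [23]. We therefore assume that $\exp$, and hence all real powers, are definable. The letter $C$ denotes positive constants that may change from line to line.

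A *curve* is a definable map on a subset of $\mathbb R$. Identities involving its derivatives are understood off a finite set, and integrals are taken over its domain. A *family of curves* depends definably on finitely many real parameters. Restricting its members to sets that depend definably on further parameters gives another family.

### 3.2. Results from convex analysis

**Lemma 3.1.** *Let $x\in D$ and $y=p_\mu(x)$, and let $(v,u)$ satisfy (2). Put $\Delta=f(x)-h(x,y)$ and $\hat F=F(x)+\nabla F(x)(y-x)$. The function*
$$\Gamma(\tilde x)=f(\tilde x)-g(\hat F)-\langle v,F(\tilde x)-\hat F\rangle+\langle u,y-\tilde x\rangle$$
*is nonnegative on $D$, and $\Gamma(x)=\Delta-\mu\|y-x\|^2$. For every $\bar v\in\partial g(F(x))$,*
$$\mu\|y-x\|^2\le\Delta\le\|\nabla F(x)^T\bar v\|\,\|y-x\|.\tag{6}$$

**Proof.** Nonnegativity follows from $v\in\partial g(\hat F)$ and $u\in N_D(y)$. By (2),
$$\Gamma(x)=\Delta+\langle\nabla F(x)^Tv+u,\,y-x\rangle=\Delta-\mu\|y-x\|^2.$$
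This gives the first inequality in (6). The second is the subgradient inequality at $F(x)$. ∎

**Proof of Lemma 2.1.** By (6), $\mu\|y-x\|$ and $\Delta$ are bounded. Hence so are $\hat F$, then $v$, and then $u$ by (2). Since $F$ is $C^2$ and $g$ is locally Lipschitz, $f(y)-h(x,y)\le C\|y-x\|^2$. Both tests therefore hold for large $\mu$. Finally, (5) follows from (3) and (6). ∎

### 3.3. Results from geometry

We use the following standard facts [9, 10].

- Definable choice and $C^2$ cell decomposition hold.
- For nonempty definable $X\subset\mathbb R^N$, one has $\dim(\overline X\setminus X)<\dim X$, and the boundary of $X$ has dimension less than $N$.
- A definable function of one variable is $C^1$ and monotone near each end of an interval of definition.
- In a family of curves, the domains can be cut definably into a bounded number of points and open intervals. On each interval the curve is $C^2$, and each coordinate has a derivative of constant sign, possibly zero.

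By the last fact, each family has a constant $C$ such that its members satisfy
$$\int\|c'\|\le C\sup\|c\|.\tag{7}$$
For bounded curves, the integral of $\|c'\|_1$ over an interval is a sum of boundedly many increments. It is therefore a definable function of the endpoints and the parameters.

Given a definable map $t:Y\to\mathbb R$, a *section* is a curve $y:[T,\infty)\to Y$ with $t(y(s))=s$.

**Lemma 3.2.** *Let $\omega:Y\to[0,\infty)$ be definable, and suppose that $\omega\circ y$ is integrable near $+\infty$ for every section $y$. Then $\omega\le\beta(t)$ on $Y$ for large $t$, where $\beta$ is definable, continuous, integrable near $+\infty$, and tends to $0$.*

**Proof.** We may assume that $t(Y)$ contains a half-line $[T,\infty)$. Choose a section with $\omega(y(s))\ge\frac12\min\{1,\sup_{t=s}\omega\}$, and put $\beta=2\,\omega\circ y$. This function is definable and integrable near $+\infty$, so it tends to $0$. For large $s$ it therefore bounds $\sup_{t=s}\omega$. ∎

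**Lemma 3.3.** *Each family of curves in $\mathbb R^N$ has a constant $C$ with the following property. Let $c$ be a member with $\|c\|\le M$. Let $a$ and $\Delta$ be curves on the same domain such that $\|a\|\le1$, $\Delta>0$, and*
$$\Delta(s)+\langle a(s),c(\tilde s)-c(s)\rangle\ge0\quad\text{for all }s,\tilde s .$$
*Then $\int|\langle a,c'\rangle|/\sqrt\Delta\le C\sqrt M$.*

**Proof.** Cut the domain as above, and discard the intervals on which $c$ is constant. On each remaining interval, reparametrize by $\ell^1$ arc length. This parameter is a signed sum of coordinates, hence definable, and the integral is unchanged. Now $\|c'\|\le1$, and the interval has length at most $2NM$. Cut again so that $\|c''\|$ is monotone. The number of intervals stays bounded, and (7) applied to $c'$ gives $\int\|c''\|\le C_1$, with $C_1\ge1$.

Let $s$ be at distance $\varrho$ from the ends of its interval. By monotonicity, $\|c''\|\le2C_1/\varrho$ on $[s-\varrho/2,s+\varrho/2]$. Put $b=\langle a(s),c'(s)\rangle\in[-1,1]$ and $\delta=-b\varrho/(2C_1)$. The hypothesis at $\tilde s=s+\delta$ and Taylor's formula give
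$$0\le\Delta(s)+b\delta+\frac{C_1\delta^2}{\varrho}=\Delta(s)-\frac{b^2\varrho}{4C_1}.$$
Thus $|b|/\sqrt{\Delta(s)}\le2\sqrt{C_1/\varrho}$. Integrating in $s$ proves the claim. ∎

Fix a closed ball $B\subset\mathbb R^n$ centered at $0$. A *$j$-chart* is a definable $C^2$ map $\psi:U\to B$ with bounded differential, on an open set $U\subset\mathbb R\times\mathbb R^j$, such that $\Pi\psi(t,a)=a$ for some projection $\Pi$ onto $j$ coordinates. We write $\Psi(t,a)=(t,\psi(t,a))$.

**Lemma 3.4.** *Let $0\le j\le n$, and let $X\subset\mathbb R\times B$ be definable of dimension at most $j+1$. For large $T$, the set $X\cap\{t>T\}$ is the union of finitely many images $\Psi(U)$ of $j$-charts and a definable set of dimension at most $j$.*

**Proof.** Take a $C^2$ cell decomposition in the coordinates $(t,z)$. For $t>T$, the function $t$ is a submersion on each cell. Consider a cell of dimension $j+1$. At each of its points, the Cauchy–Binet formula gives a coordinate projection $\Pi$ with $\|\Pi e\|\ge\binom nj^{-1/2}\|e\|$ for all vectors $e$ tangent to the slice $\{t=\text{const}\}$.

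Partition the cell according to $\Pi$, and decompose each part again with the coordinates $(t,\Pi z)$ placed first. On the new cells of dimension $j+1$, the map $(t,\Pi z)$ is a local diffeomorphism. These cells are therefore graphs $\Psi(U)$ over open sets, with $\partial_a\psi$ bounded.

Along a section of $U$, the curve $z=\psi(t,a(t))$ satisfies $\partial_t\psi=z'-\partial_a\psi\,\Pi z'$. The right side is integrable by (7). By Lemma 3.2, $\partial_t\psi$ is bounded once $T$ is large. ∎

On a chart, let $P$ be the orthogonal projector onto the range of $\partial_a\psi$, and set
$$\xi=(I-P)\partial_t\psi,\qquad W=-P\psi+\xi .$$
The vector $W-\partial_t\psi$ lies in that range, and $\Pi\partial_t\psi=0$. Hence, if $a'=\Pi W(t,a)$, the path $z(t)=\psi(t,a(t))$ solves $z'=W$. We call such paths *trajectories*. They are gradient curves of $\frac12\|z\|^2$ on a moving manifold.

**Lemma 3.5.** *Given finitely many charts, there are $T$ and a bounded function $H$ on $[T,\infty)\times B$ such that $H(t,\cdot)$ is $Ct^2$-Lipschitz and every trajectory satisfies*
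$$\|z(t_1)-z(t_0)\|\le H(t_0,z(t_0))-H(t_1,z(t_1))\qquad(T\le t_0\le t_1).$$

**Proof.** Let $Y$ be the disjoint union of the domains. On $Y$ put $z=\psi$, $G=\|Pz\|$ and $E=\frac12\|z\|^2\in[0,\bar\ell]$. Along any $C^1$ path in a chart,
$$z'=Pz'+t'\xi,\qquad E'=\langle Pz,z'\rangle+t'\langle z,\xi\rangle.\tag{8}$$
In particular $E'=\langle z,\xi\rangle-G^2$ along trajectories.

*A KL function with a parameter.* Let $\gamma(t,\ell)\in[0,\infty]$ be the infimum of $G$ over the points of $Y$ at time $t$ with $E=\ell$. For fixed $t$, this function has finitely many zeros. Otherwise it vanishes on an interval $J$. We could then choose points with $E=\ell$ and $G<\delta$, definably in $\ell\in J$ and $\delta>0$. By (8) these curves would have length at least $|J|/\delta$, contradicting (7).

Where $0<\gamma<\infty$, choose definably such a point with $G\le2\gamma$, and let $\bar z(t,\ell)$ be its image in $B$. Put $\bar z=0$ elsewhere. Where $0<\gamma<\infty$, (8) gives $1\le2\gamma\|\partial_\ell\bar z\|$. The function
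$$\Phi(t,\ell)=\int_0^\ell\big(1+2\|\partial_\ell\bar z\|_1\big)$$
is bounded and definable. By cell decomposition there are, for large $t$, definable $C^1$ functions $0=c_0<\dots<c_N=\bar\ell$ with the following property. On the open bands between their graphs, $\Phi$ is $C^1$ and $\Phi_\ell\ge1$. Moreover $G\,\Phi_\ell(t,E)\ge1$ at every point of $Y$ over a band.

Along a section over the bands, (8) yields
$$\frac{|\Phi_t+\Phi_\ell\langle z,\xi\rangle|}{G\Phi_\ell}\le\Big|\frac d{dt}\Phi(t,E)\Big|+\|z'\|.$$
Along any section, $\|\xi\|\le\|z'\|$. Both right sides are integrable. By Lemma 3.2, both left sides are bounded for large $t$ by an integrable definable function $\beta(t)$, and we may take $\beta\ge t^{-2}$. While a trajectory is over a band, it therefore satisfies
$$\frac d{dt}\Phi(t,E)\le G\Phi_\ell\,(\beta-G).\tag{9}$$

*Truncation.* Put
$$L(t,\ell)=\int_0^\ell\min\{\Phi_\ell,\,1/\beta(t)\}.$$
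This function is bounded and $t^2$-Lipschitz in $\ell$. It is definable, being a sum of boundedly many increments of $\Phi$ and of $\ell/\beta$. Refine the bands so that $L$ is $C^1$ on them. For large $t$, there is a continuous integrable function $\beta_1(t)$ that bounds each of the following:

- $|L_t-(L_\ell/\Phi_\ell)\Phi_t|$ on the bands;
- $|c_i'-\langle z,\xi\rangle|/G$ on the set $\{E=c_i(t),\ G>0\}$;
- $|\frac d{dt}L(t,c_i(t))|$.

Indeed, along sections the first quantity is at most $|\frac d{dt}L|+|\frac d{dt}\Phi|$, and the second is at most $\|z'\|$ by (8). So Lemma 3.2 applies to both. The third is integrable by (7).

Now follow a trajectory. The function $t\mapsto L(t,E(t))$ is continuous. Over a band, (9) gives
$$\frac d{dt}L\le GL_\ell(\beta-G)+\beta_1\le\beta-G+\beta_1,$$
because $GL_\ell\ge1$ when $G\ge\beta$, and $GL_\ell\le1$ when $G\le\beta$.

At a non-isolated point of $\{t:E(t)=c_i(t)\}$ we have $E'=c_i'$. Then $G^2=\langle z,\xi\rangle-c_i'$, which implies $G\le\beta_1$. Since $L$ is Lipschitz in $\ell$, the derivative of $L(t,E(t))$ exists at this point and equals that of $L(t,c_i(t))$.

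Thus $\frac d{dt}L\le\beta+2\beta_1-G$ outside a countable set. By the mean value inequality, this bound can be integrated. As $\|z'\|\le G+\beta$, the function
$$H(t,z)=L\big(t,\tfrac12\|z\|^2\big)+2\int_t^\infty(\beta+\beta_1)$$
has the required properties. ∎

## 4. Model decrease and fundamental properties

A *step* is a tuple $\zeta=(x,y,\mu,v,u)$ satisfying (2), with $x\in D$, $\mu\ge\mu_0$ and $y\ne x$. We measure it by the decrease of the model. Put
$$\Delta=f(x)-h(x,y),\qquad\lambda=\sqrt{\Delta/\mu},\qquad\sigma=\mu\lambda,\qquad\nu=(x-y)/\lambda .$$
By (6), $\Delta>0$ and $\|\nu\|\le1$. By (5), the steps $\zeta_k$ of a run satisfy
$$x_{k+1}=x_k-\lambda_k\nu_k,\qquad f(x_k)-f(x_{k+1})\ge\tfrac12\sigma_k\lambda_k.\tag{10}$$

Along a curve of steps, define the *defect*
$$\Omega=\frac{(f\circ x)'}{\sigma}-\langle\nu,x'\rangle=\frac{(f\circ x)'-\langle v,(F\circ x)'\rangle-\langle u,x'\rangle}{\sqrt{\mu\Delta}}.\tag{11}$$
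The second equality follows from (2). The defect would vanish if $\sigma\nu$ were the gradient of $f$ at $x$.

Fix $K>0$ and $\eta\in(0,\frac12]$, and put $\kappa=\eta/2$. Let $Z$ be the definable set of steps such that
$$|f(x)|+\Delta\le K|x|_+^{2-2\eta}\qquad\text{and}\qquad\mathcal E(x,v,u)\le K(\mu|x|_+^2)^{1-\eta}.$$
When (B) holds, the second condition is omitted.

**Lemma 4.1.** *Each family of curves in $Z$ has a constant $C$ such that its members satisfy, for all $R\ge1$,*
$$\int_{\{|x|_+\le R\}}|\Omega|\le CR^{1-\kappa},\qquad\int_{\{|x|_+\ge R\}}\frac{|\Omega|}{|x|_+}\le CR^{-\kappa}.$$

**Proof.** The second bound follows from the first by summing over dyadic shells. To prove the first, restrict the curves to $\{|x|_+\le R\}$.

*The bound on $\mathcal E$ holds.* Restrict further to the set where
$$\bar\mu\le\mu<2\bar\mu,\qquad A_0\le|u|_+<2A_0,\qquad A_i\le|v_i|_+<2A_i\quad(1\le i\le m).$$
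On this set consider
$$c=\big(f(x),A_1f_1(x),\dots,A_mf_m(x),A_0x\big),\qquad a=\Big(1,-\frac{v_1}{A_1},\dots,-\frac{v_m}{A_m},-\frac u{A_0}\Big).$$
As $R$, $\bar\mu\ge\mu_0$ and the $A_i\ge1$ range over the reals, the curves $c$ form a single family. We have $\|c\|\le|f|+\mathcal E\le C(\bar\mu R^2)^{1-\eta}$ and $\|a\|\le2\sqrt{m+2}$. If $\Gamma$ is the function that Lemma 3.1 attaches to $\zeta(s)$, then
$$\langle a(s),c(\tilde s)-c(s)\rangle=\Gamma(x(\tilde s))-\Gamma(x(s))\ge-\Delta(s).$$
By (11), $\Omega=\langle a,c'\rangle/\sqrt{\mu\Delta}$. Apply Lemma 3.3 after dividing $a$ and $\Delta$ by $2\sqrt{m+2}$. It bounds the integral of $|\Omega|$ over this set by $C\bar\mu^{-\eta/2}R^{1-\eta}$.

Now take $\bar\mu=2^l\mu_0$, and let each $A_i$ be a power of two. On a nonempty set, $A_i\le\mathcal E\le C2^lR^2$. Summing over all these sets gives
$$\int|\Omega|\le CR^{1-\eta}\sum_{l\ge0}(1+l+\log R)^{m+1}\,2^{-l\eta/2}\le CR^{1-\kappa}.$$

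*Condition (B) holds.* Write $g=\max_j(\langle a_j,\cdot\rangle+\alpha_j)$ and $D=\{x:\langle b_i,x\rangle\le\beta_i\text{ for all }i\}$. Let $s_1,\dots,s_N$ be the slacks $f-\langle a_j,F\rangle-\alpha_j$ and $\beta_i-\langle b_i,\cdot\rangle$. They are nonnegative on $D$.

For a given step, $v$ is a convex combination of the $a_j$ active at $\hat F$. Likewise, $u$ is a nonnegative combination of linearly independent $b_i$ active at $y$. Hence $\Gamma=\sum_j\pi_js_j$ with $0\le\pi_j\le C|u|_+$. Consequently
$$\pi_js_j(x)\le\Delta,\qquad\sqrt{\mu\Delta}\;\Omega=\sum_j\pi_j\,(s_j\circ x)'.$$
By (2) and (6), $\|u\|\le\sqrt{\mu\Delta}+C\|\nabla F(x)\|$. So for some $q\ge1$ we have $\pi_j\le C\sqrt\mu\,R^q$ and $s_j(x)\le CR^q$.

Put $\delta=\eta/(4q)$. Where $s_j(x)=0$, the derivative $(s_j\circ x)'$ vanishes. Elsewhere, $\pi_j\le\pi_j^\delta(\Delta/s_j(x))^{1-\delta}$. Since $\Delta^{1/2-\delta}\le CR^{1-\eta}$ and $\mu\ge\mu_0$, we obtain
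$$|\Omega|\le CR^{1-\eta+q\delta}\sum_j\big|(s_j^\delta\circ x)'\big|.$$
By (7), the integral is at most $CR^{1-\eta+2q\delta}=CR^{1-\kappa}$. ∎

**Lemma 4.2.** *There is a constant $C_0$, independent of the run, such that for all $R\ge1$,*
$$\sum_{k:\ \zeta_k\in Z,\ \|x_k\|\le R}\lambda_k\le C_0R .$$

**Proof.** For $|\ell|\le KR^2$, put
$$\gamma(\ell)=\min\Big\{R,\ \inf\{\sigma:\ \zeta\in Z,\ \|x\|\le R,\ f(x)=\ell\}\Big\}.$$
Where $\gamma<R$, choose such a step with $\sigma\le\gamma+\delta$, definably in $(\ell,R,\delta)$ for $\delta>0$. Along the resulting curves, parametrized by $\ell$, (11) gives $1/(\gamma+\delta)\le\|x'\|+|\Omega|$. Apply (7) and Lemma 4.1, and let $\delta\downarrow0$. The set $\{\gamma=R\}$ contributes at most $2KR$, so
$$\int_{-KR^2}^{KR^2}\frac{d\ell}{\gamma(\ell)}\le CR .$$

There are at most $N$ cut points, including $\pm KR^2$, between which $\gamma$ is monotone, with $N$ independent of $R$. The intervals $I_k=[f(x_{k+1}),f(x_k)]$ are nondegenerate and have disjoint interiors. At most $2N$ of them contain a cut point, and for these we use $\lambda_k\le R\sqrt{K/\mu_0}$. For every other index in the sum, $\gamma$ is monotone on $I_k$ and $\gamma(f(x_k))\le\sigma_k$. There are two possibilities.

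- If $\gamma(f(x_{k+1}))\le2\sigma_k$, then $\gamma\le2\sigma_k$ on $I_k$, and (10) gives $\lambda_k\le4\int_{I_k}d\ell/\gamma$.
- Otherwise $\mu_0\lambda_k\le\sigma_k\le\gamma(f(x_{k+1}))-\gamma(f(x_k))$. These increments sum to at most $R$ on each interval of monotonicity.

Adding the three contributions proves the lemma. ∎

## 5. Proof of Theorem 2.2

Fix $R\ge1$. By Lemma 2.1, all steps with $\|x\|\le R$ belong to $Z$ for $\eta=\frac12$ and some $K$ independent of the run. Since $\|x_{k+1}-x_k\|\le\lambda_k$, Lemma 4.2 proves the first assertion.

**Case 1: the sequence has an accumulation point $\bar x$.** This is the case treated in [21], and it now has a short proof. Take $R=\|\bar x\|+1$. Choose $k_0$ such that $\|x_{k_0}-\bar x\|<\frac12$ and the steps with $k\ge k_0$ and $\|x_k\|\le R$ have total length less than $\frac12$. By induction, $\|x_k-\bar x\|<1$ for all $k\ge k_0$. The sequence thus has finite length and converges to $\bar x$. By Lemma 2.1, $\mu_k$, $v_k$ and $u_k$ are bounded. Passing to the limit in (2) along a subsequence shows that $\bar x$ is critical.

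**Case 2: $r_k:=\|x_k\|\to\infty$, and Assumption 2 holds.** By (2), a fixed point of one $p_\mu$ is fixed by all of them. Hence $x_{k+1}\ne x_k$ for every $k$, and $\ell_k=f(x_k)$ decreases strictly to some $\ell_\infty\ge-\infty$. By (5),
$$\mu_0\|x_{k+1}-x_k\|^2\le\Delta_k\le4K\max\{|x_k|_+,|x_{k+1}|_+\}^{2-2\eta}.$$
It follows that $r_{k+1}/r_k\to1$. After increasing $K$, every $\zeta_k$ belongs to $Z$. In particular $\lambda_k=O(r_k^{1-\eta})$. From now on constants may depend on the run, and we discard finitely many indices whenever convenient.

*Choice of a scale.* We construct a definable $C^1$ function $\chi$ on an interval $(\ell_\infty,\ell^*)$, with $\chi'<0$, such that
$$|\log r_k-\chi(\ell_k)|\le C_1.\tag{12}$$

Put $\alpha=1/(8C_0)$. Call a step *radial* if $\|x\|\ge1$ and $|\langle\nu,x\rangle|\ge\alpha\|x\|$. If $\zeta_k$ is not radial and $k$ is large, then
$$|r_{k+1}-r_k|\le\alpha\lambda_k+\lambda_k^2/r_k\le2\alpha\lambda_k.$$
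If none of $\zeta_k,\dots,\zeta_{l-1}$ is radial, induction and Lemma 4.2 with $R=2r_k$ give $|r_l-r_k|\le4\alpha C_0r_k=r_k/2$. So there are infinitely many radial steps, and $\log r_k$ varies by a bounded amount between consecutive ones.

Let $S_\ell$ be the set of values of $\log\|x\|$ over the radial steps in $Z$ with $f(x)=\ell$. For $\varrho\in S_\ell$, choose such a step definably in $(\ell,\varrho)$, and write $x=e^\varrho\theta$ with $\|\theta\|=1$. Differentiate in $\varrho$ at fixed $\ell$. By (11),
$$\alpha\le|\langle\nu,\theta\rangle|\le\|\theta'\|+|\Omega|/\|x\|.$$
By (7) and Lemma 4.1, the measure of $S_\ell$ is bounded uniformly in $\ell$. Cell decomposition then gives finitely many definable functions $\chi_i\ge0$ on an interval $(\ell_\infty,\ell^*)$, such that each point of $S_\ell$ is within a bounded distance of some $\chi_i(\ell)$.

These functions and their differences have limits, possibly infinite, as $\ell\downarrow\ell_\infty$. Since $r_k\to\infty$, we may discard those that stay bounded. Keep one function from each class modulo bounded differences, and order them so that $\chi_{i+1}-\chi_i\to+\infty$. After shrinking the interval, each is $C^1$ with negative derivative.

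For each late radial step $\zeta_k$, choose $i(k)$ with $|\log r_k-\chi_{i(k)}(\ell_k)|\le C$. If $k<l$ are consecutive radial indices, then
$$\chi_{i(l)}(\ell_k)\le\chi_{i(l)}(\ell_l)\le\log r_l+C\le\chi_{i(k)}(\ell_k)+C'.$$
For large $k$ this forces $i(l)\le i(k)$. So $i(k)$ is eventually constant. Let $\chi$ be the corresponding function. Then (12) holds at radial indices, and at the others by monotonicity of $\chi(\ell_k)$.

The numbers $t_k=\chi(\ell_k)$ increase to infinity. By (12), $r_i\le Cr_k$ for $i\le k$. Lemma 4.2 now gives the length estimate of the theorem. The points $z_k=e^{-t_k}x_k$ are bounded and bounded away from $0$. It remains to show that they converge.

*The rescaled path.* Let $\Lambda$ be the set of steps in $Z$ with $f(x)\in(\ell_\infty,\ell^*)$, $\|x\|\ge1$ and $|\log\|x\|-\chi(f(x))|\le C_1$. On $\Lambda$ put
$$t=\chi(f(x)),\qquad z=e^{-t}x,\qquad q=(t,z).$$
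Along curves in $\Lambda$, (11) becomes
$$e^{-t}\Omega=\omega t'-\langle\nu,z'\rangle,\qquad\text{where }\ \omega=\frac{e^{-t}}{\sigma\chi'(f(x))}-\langle\nu,z\rangle .$$
By (7) and Lemma 4.1, $|\omega|$ is integrable along every section. By Lemma 3.2, $|\omega|\le1$ for large $t$. Hence each family of curves in $\Lambda$ has a constant $C$ such that, for large $T$, its members contained in $\{t\ge T\}$ satisfy
$$\int|\langle\nu,z'\rangle|\le\int|t'|+Ce^{-\kappa T}.\tag{13}$$

Join $(t_k,z_k)$ to $(t_{k+1},z_{k+1})$ in two moves:

1. Move with velocity $(0,-\nu_k)$ for a time $e^{-t_k}\lambda_k$.
2. Move with velocity $(1,-z)$ for a time $t_{k+1}-t_k$.

This defines a Lipschitz path $q(s)=(t(s),z(s))$ for $s\ge0$. Fix a ball $B$ containing all its values $z(s)$. During the first move,
$$\|q(s)-q(\zeta_k)\|\le Ce^{-\kappa t(s)}.\tag{14}$$
By Lemma 4.2 and (12), the first moves with $t_k$ in a given unit interval have bounded total duration. Therefore
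$$t(s)\ge s/C\quad\text{for large }s.\tag{15}$$

*Construction of good charts.* Put
$$\varepsilon(t)=e^{-\kappa t/(3n+4)},\qquad\rho_j=\varepsilon^{3j+3}\quad(-1\le j\le n).$$
Note that $e^{-\kappa t}\le\varepsilon\rho_j$. Call a point $w=(t,a)$ of a $j$-chart *good* if, with $\varepsilon$ and $\rho_j$ evaluated at $t$, the following hold.

- **(G1)** The closed ball of radius $\rho_j$ about $w$ lies in $U$, and $\|D\psi-D\psi(w)\|\le\varepsilon$ on it.
- **(G2)** $\|\partial_a\psi(w)^T\nu(\zeta)\|\le\varepsilon$ for every $\zeta\in\Lambda$ with $\|q(\zeta)-\Psi(w)\|\le\rho_j$.

**Claim.** *There are finitely many charts with the following property. Every $(t,z)\in\mathbb R\times B$ with $t$ large lies within $C\varepsilon(t)\rho_j(t)$ of $\Psi(w)$, for some $j$ and some good point $w$ of one of the $j$-charts.*

Consider first a single $j$-chart, with image $M=\Psi(U)$. Let $U_1\subset U$ be the set where $\|D^2\psi\|>\varepsilon/(2\rho_j)$, and $U_2\subset U$ the set where (G2) fails. The definable set
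$$M'=(\overline M\setminus M)\cup\Psi\big(U\cap(\operatorname{bd}U_1\cup\operatorname{bd}U_2)\big)$$
has dimension at most $j$. We show that, for large $t$,
$$w\text{ is good}\qquad\text{or}\qquad\operatorname{dist}(\Psi(w),M')\le C\varepsilon\rho_{j-1}.\tag{16}$$

Let $Q$ be the closed cube centered at $w$ with half-side $r=\rho_j/\varepsilon^2=\varepsilon\rho_{j-1}$. On $Q$, the functions $\varepsilon$ and $\rho_j$ vary by a factor $1+o(1)$. If $Q\not\subset U$, follow a segment in $Q$ from $w$ until it first leaves $U$. Since $D\psi$ is bounded, $\Psi$ has a limit there. This limit lies in $\overline M\setminus M$, within $Cr$ of $\Psi(w)$, so (16) holds. It also holds if $Q\subset U$ meets the boundary of $U_1$ or $U_2$.

In the remaining case $Q\subset U$, and each $U_i$ either contains $Q$ or is disjoint from it. We exclude both inclusions.

By (7), $D\psi$ has uniformly bounded variation on the segments of $Q$ parallel to an axis. By Fubini's theorem, the mean of $\|D^2\psi\|$ over $Q$ is at most $C/r=C\varepsilon^2/\rho_j$. Thus $Q\not\subset U_1$ for large $t$.

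Suppose that $Q\subset U_2$. Choose once, definably on $U_2$, a step $\zeta(w')$ violating (G2) at $w'$. Put $d(w')=q(\zeta(w'))-\Psi(w')$, so that $\|d\|\le2\rho_j$ on $Q$. On a segment of $Q$ parallel to the $a_i$-axis, the first coordinate of $\Psi$ is constant. So (13) and (7) give
$$\int|\langle\nu,\partial_{a_i}\psi\rangle|\le2\int\|d'\|+Ce^{-\kappa t}\le C\rho_j .$$
The mean of $\|\partial_a\psi^T\nu\|$ over $Q$ is then at most $C\rho_j/r=C\varepsilon^2$. But this quantity exceeds $\varepsilon/2$ throughout $Q$, a contradiction for large $t$.

Thus $Q$ avoids $U_1$ and $U_2$, so $w$ is good. This proves (16).

Now start from $X_n=\mathbb R\times B$. Given $X_j$ of dimension at most $j+1$, apply Lemma 3.4 to it. Let $X_{j-1}$ be the union of the remainder and of the sets $M'$ attached to the resulting charts. The last set $X_{-1}$ is finite, so it has no points with $t$ large. Starting from $(t,z)$, apply (16) repeatedly until a good point is reached. If this happens in dimension $j$, the total displacement is at most $C\varepsilon\sum_{i\ge j}\rho_i\le C\varepsilon\rho_j$. The claim follows.

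*Estimates on a unit interval.* Let $H$ be given by Lemma 3.5 for these charts. Fix $s_*<s^*\le s_*+1$ with $s_*$ large. In this part $t$, $\varepsilon$ and $\rho_j$, when written without arguments, denote the values at $s_*$. Their values at all nearby points differ from these by bounded factors. For a $j$-chart $\psi$, write $\rho=\rho_j$.

Let $S_\psi$ be the set of $s\in[s_*,s^*]$ such that $q(s)$ is at distance at most $C_2\varepsilon\rho$ from the image under $\Psi$ of the good points. For a large constant $C_2$, these finitely many closed sets cover $[s_*,s^*]$.

Fix a small constant $c>0$, and build a partition starting from $s_0=s_*$. Given $s_i<s^*$, choose a chart $\psi$ such that $S_\psi$ accumulates at $s_i$ from the right, and put
$$s_{i+1}=\max\big(S_\psi\cap[s_i,s_i+c\rho]\big).$$
Then $s_i<s_{i+1}$, and both belong to $S_\psi$. Since $S_\psi$ misses $(s_{i+1},s_i+c\rho]$, the same chart cannot be chosen again before $s_i+c\rho$. Each chart is therefore used at most $1+1/(c\rho)$ times, and the construction ends at $s^*$.

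Consider one piece $[s_i,s_{i+1}]$, and let $\delta t$ and $\delta z$ be the increments of the path over it. Choose good points $w$ and $w'$ whose images are within $2C_2\varepsilon\rho$ of $q(s_i)$ and $q(s_{i+1})$ respectively. Evaluate $P$, $\xi$ and $W$ at $w$.

Take $c$ small and $s_*$ large. Then $w'$ lies in the ball of (G1) about $w$. By (14), condition (G2) at $w$ applies to every $\zeta_k$ whose first move meets the piece. Since $\Pi\partial_a\psi=I$, the singular values of $\partial_a\psi$ are at least $1$, so $\|P\nu_k\|\le C\varepsilon$. Integrating the velocity of the path, and using $\rho\le\varepsilon$, we get
$$P\,\delta z=-P\psi(w)\,\delta t+O(\varepsilon\rho).$$
By (G1), $\delta z=D\psi(w)(w'-w)+O(\varepsilon\rho)$. Hence
$$(I-P)\,\delta z=\xi\,\delta t+O(\varepsilon\rho).$$
Adding the two estimates gives $\delta z=W(w)\,\delta t+O(\varepsilon\rho)$.

Let $\hat z$ be the trajectory of this chart that starts at time $t(s_i)$ with the same coordinate $a$ as $w$. The field $W$ is $C^1$ and bounded, and it varies by $O(\varepsilon)$ on the ball of (G1). For small $c$, the trajectory stays in that ball up to time $t(s_{i+1})$. Its increment is thus also $W(w)\,\delta t+O(\varepsilon\rho)$. So its two endpoints are within $C\varepsilon\rho$ of $z(s_i)$ and $z(s_{i+1})$. Lemma 3.5 gives
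$$\|z(s_{i+1})-z(s_i)\|\le H(q(s_i))-H(q(s_{i+1}))+Ct^2\varepsilon\rho .$$
Each chart is used $O(1/\rho)$ times. Summing over the pieces, we obtain
$$\|z(s^*)-z(s_*)\|\le H(q(s_*))-H(q(s^*))+C\,t(s_*)^2\,\varepsilon(t(s_*)).\tag{17}$$

*The rescaled path converges.* Sum (17) over consecutive unit intervals. By (15), the errors are summable. Hence, uniformly in $s'\ge s$,
$$\|z(s')-z(s)\|\le H(q(s))-H(q(s'))+o(1)\qquad(s\to\infty).$$
The left side is nonnegative and $H$ is bounded, so $\limsup H(q(s))\le\liminf H(q(s))$. Thus $H(q(s))$ converges, and the same inequality shows that $z(s)$ is Cauchy. The points $z_k$ therefore converge to a nonzero vector, and $x_k/\|x_k\|=z_k/\|z_k\|$ converges. ∎

**Proof of Corollary 2.3.** We check Assumption 2. The points $F(x_k)$ and $F(x_k)+\nabla F(x_k)(x_{k+1}-x_k)$ lie in $\{g\le f(x_0)\}$. In cases (a)–(c), the subgradients of $g$ are bounded on this set.

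In (a), $F(x_k)$ is bounded and $u_k=0$, so (A) holds with $\eta=\frac12$. In (b), $u_k=0$. In (c), $\|u_k\|=O(|x_k|_+^{b-1})$ by (2) and (6). In both (b) and (c), the quantities $|f(x_k)|$ and $\mathcal E(x_k,v_k,u_k)$ are $O(|x_k|_+^b)$, so we may take $\eta=1-b/2$. In (d) and (e), $f(x_k)$ is bounded. Case (d) is (B), and in case (e) the test (4) gives (A) with $\eta=\frac14$. ∎

## 6. Sharpness

**Proposition 6.1.** *There is a semi-algebraic problem on $D=\mathbb R^2$ that satisfies Assumption 1, with $0<f\le1$, and has the following property. For $\mu_0=2$ and any $x_0\ne0$, the method without safeguard escapes to infinity with $\mathcal E(x_k,v_k,u_k)=O(\|x_k\|^2)$, and every unit vector is an accumulation point of $x_k/\|x_k\|$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\varphi(x)=1/(1+|x|^2)$. For $(s,a,b)\in\mathbb R\times\mathbb C\times\mathbb C$, put
$$g(s,a,b)=s+|a|^2+|a^2+b|,\qquad F(x)=\big(\varphi(x)-2|x|^2,\ x,\ (i-1)x^2\big).$$
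The function $g$ is the maximum over $|\omega|=1$ of the convex functions $s+|a|^2+\operatorname{Re}(\omega a^2+\omega b)$, so it is convex. A direct computation gives $f=\varphi$ and, with $y=x+d$,
$$h(x,y)=\varphi(x)+\langle\nabla\varphi(x),d\rangle+2|d|^2+|y^2-(1+i)d^2|-|y|^2 .$$
In particular $h(x,y)\ge\varphi(x)+\langle\nabla\varphi(x),d\rangle$. Since $\nabla^2\varphi\preceq2I$, the trial $\mu=2$ is always accepted.

The only critical point is the maximizer $0$, so $|x_k|\to\infty$ by Theorem 2.2. The multiplier $(1,v_a,v_b)$ satisfies $|v_a|\le4|y|$ and $|v_b|\le1$. The steps are bounded by (5), so the bound on $\mathcal E$ follows.

Write $d=\delta x$ with $\delta=\delta_1+i\delta_2$. Then
$$|y^2-(1+i)d^2|-|y|^2=|x|^2\big(-\delta_1^2+\delta_2^2+2\delta_1\delta_2+O(|\delta|^3)\big),$$
where the bracket is a real analytic function of $\delta$ near $0$, independent of $x$. The term $\langle\nabla\varphi(x),d\rangle$ does not depend on $\delta_2$. Differentiating $h(x,y)+|d|^2$ with respect to $\delta_2$ at the minimizer therefore yields
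$$8\delta_2+2\delta_1=O(|\delta|^2).$$
By (5), the values of $|\delta|^2$ along the run are summable. Also $\log(x_{k+1}/x_k)=\delta+O(|\delta|^2)$. It follows that $4\arg x_k+\log|x_k|$ converges, for a determination of the argument whose increments tend to $0$. Hence $\arg x_k\to-\infty$ with vanishing increments, and the directions accumulate on the whole circle. ∎

**Proposition 6.2.** *Under Assumptions 1 and 2, the sequence $x_k/\|x_k\|$ may have infinite length.*

**Proof.** Take $D=\mathbb R^2$, $g(s)=s$, $F(a,b)=b^2-a$, $\mu_0=1$ and $x_0=(0,\frac12)$. At each first trial, the test (3) holds with equality, so $x_k=(k,(-1)^k/2)$. Assumption 2 holds with $\eta=\frac12$. The distance between consecutive directions is asymptotic to $1/k$. ∎
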